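# Shared Adversarial Perturbations Break a Square-Root Poisoning Barrier in Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Collaborative Filtering (ACF) trains a recommender against worst-case perturbations of its embeddings in order to resist fake users. Existing theory does not show that it achieves anything a better loss or regularizer could not. We prove such a separation.

Consider the Gaussian single-item recommender with given user embeddings, a fixed signal-to-noise ratio, a fraction $\alpha$ of fake users, and dimension $d\gtrsim\alpha^{-1}\log^2(1/\alpha)$. Take *any* nonnegative objective that depends only on the distribution of ratings, predicted scores and embedding norms. Even with unlimited data, it can be attacked so that it is minimized, up to an arbitrarily small tolerance, at angle $\Omega(\sqrt\alpha)$ from the truth. This class includes ACF with a separate perturbation for each interaction.

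In contrast, ACF with a bounded monotone loss and one exact worst-case perturbation *shared* by all users attains the optimal error $O(\alpha+\sqrt{d/n})$ from $n$ users. Its magnitude must be a fixed fraction of the embedding norm. A polynomial-time relaxation loses one logarithmic factor.

For multi-item factorization with both embeddings learned and true rank at most $d$, we give an ACF objective whose minimizers have group-level promotion error $O(\alpha)$ plus sampling error. Standard rank-$d$ training, with $d\ge2$ and any strictly proper loss, has error $\Omega_d(\sqrt\alpha)$ on some instance.

## 1 Introduction

A Collaborative Filtering (CF) system learns from whoever chooses to rate, so an attacker can steer it by registering fake users [2]. One family of defenses tries to recognize these users. Another, Adversarial Collaborative Filtering (ACF) [3, 4], changes the training objective: the loss must stay small when the embeddings are perturbed in the worst possible way. The justification is heuristic, since ACF perturbs the parameters while the attacker perturbs the data.

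Zhang et al. [1] studied this gap in a Gaussian single-item model. They showed that one epoch of ACF lowers the error more than one standard epoch, on clean and on poisoned data. They also proposed PamaCF, which ties perturbation magnitudes to embedding norms. Their baseline is one linear loss at one learning rate, and their poisoning bounds grow with the dimension. It therefore remained possible that a suitable loss, regularizer or denoising rule gives all the protection that ACF gives. We address two questions:

i. *Does ACF provide robustness that no such modification of standard training provides?*

ii. *If so, which feature of the perturbation is responsible?*

In the Gaussian model the answer to the first question is yes. The responsible feature is that a single worst-case perturbation acts on all users at once. Our contributions are the following.

- **A barrier for all score-based objectives (Theorem 1).** In high dimension, a fraction $\alpha$ of fake users displaces a near-minimizer of any objective built from ratings, scores and norms by an angle $\Omega(\sqrt\alpha)$. We assume no additivity, convexity, monotonicity or continuity.
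- **Optimality of shared perturbations (Theorems 2 and 3).** With a bounded monotone loss, the min–max objective has angular error $O(\alpha+\sqrt{d/n})$. The excess recommendation error due to poisoning falls from order $\alpha$ to order $\alpha^2$. A relaxation achieves this in polynomial time, up to logarithmic factors.
- **A multi-item separation (Theorems 4 and 5).** For low-rank preferences and arbitrary exposure, perturbing one spare coordinate limits item promotion to $O(\alpha)$ plus sampling error. At any fixed dimension $d\ge2$, standard training with a strictly proper loss cannot guarantee better than order $\sqrt\alpha$.

The rate $\alpha+\sqrt{d/n}$ is known to be attainable by depth-based estimators [11]. The new statements are that the ACF objective attains it and that the entire score-based class does not. Appendix A discusses related work.

## 2 Preliminary

**Collaborative Filtering.** Users and items have embeddings $u,v\in\mathbb R^d$, and the predicted score is $\langle u,v\rangle$. Standard training minimizes a loss $\mathcal L(\Theta)$, summed over the observed ratings, where $\Theta$ collects the trainable embeddings.

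**Adversarial Collaborative Filtering.** For a weight $\lambda\ge0$ and a set $\mathcal D$ of allowed perturbations, ACF [3] minimizes
$$\mathcal L_{\rm ACF}(\Theta)=\mathcal L(\Theta)+\lambda\sup_{\Delta\in\mathcal D}\mathcal L(\Theta+\Delta).\tag{1}$$
We call this perturbation *shared*, because the supremum is outside the sum over ratings. A *per-interaction* perturbation is instead computed separately for each term of the sum. Zhang et al. define ACF by (1), but their analysis and their algorithm use per-interaction perturbations.

**Notation.** Norms are Euclidean and $\Phi$ is the standard normal distribution function. Failure probabilities $\delta$ lie in $(0,1/2]$.

## 3 Theoretical Understanding of ACF

We use the data model of [1], scaled to unit noise. We keep the user embeddings fixed and measure error on a fresh user. With a single item, a freely trained user embedding could simply memorize its one rating. Section 4 trains both sides.

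**Definition 1 (Gaussian Recommender System).** Fix $\mu>0$, $d\ge2$ and an unknown unit vector $v^*\in\mathbb R^d$. A genuine user has a uniform rating $r\in\{\pm1\}$ and an embedding $u\sim\mathcal N(r\mu v^*,I)$. An item embedding $v\neq0$ predicts $\operatorname{sgn}\langle u,v\rangle$. We write $\varphi(v)\in[0,\pi]$ for its angle to $v^*$.

The recommendation error of $v$ is $\Phi(-\mu\cos\varphi(v))$. Its excess over the optimum is of order $\varphi(v)^2$, with constants depending on $\mu$.

**Definition 2 (Poisoning).** The attacker sees $n$ independent genuine users and adds $n'$ arbitrary pairs $(u,r)$. Put
$$\alpha=\frac{n'}{n+n'},\qquad \kappa=\frac{n'}n=\frac{\alpha}{1-\alpha}.$$
With unlimited data, the learner sees the law $P=(1-\alpha)P_{\rm genuine}+\alpha P_{\rm fake}$.

### 3.1 Can a Better Loss Replace Adversarial Training?

**Definition 3 (Score-based objective).** An objective is *score-based* if it has the form
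$$J(v;P)=\Psi\Big(\|v\|,\ \operatorname{Law}_P\big(r,\langle u,v\rangle,\|u\|\big)\Big)$$
for some function $\Psi$ with values in $[0,\infty]$. The function $\Psi$ is otherwise arbitrary and may be tuned to $d$, $\mu$ and $\alpha$.

Any function of $(u,r,v)$ that is unchanged when $u$ and $v$ undergo the same orthogonal map depends only on $r$, $\langle u,v\rangle$, $\|u\|$ and $\|v\|$. After an increasing transformation to make them nonnegative, the following objectives are therefore score-based:

- every dot-product or cosine loss, pointwise or pairwise, with any penalty on $\|v\|$;
- trimmed, quantile and reweighted losses, and rules that discard users by loss or by norm;
- additive losses averaged over isotropic *random* perturbations;
- per-interaction ACF with Euclidean perturbations, exact or one-step, whose magnitudes depend on scores and norms. This includes the magnitude rule of PamaCF.

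**Theorem 1.** *For every $\mu>0$ there are $c,C>0$ with the following property. Let $0<\alpha\le1/2$ and $d\ge C\alpha^{-1}\log^2(1/\alpha)$. Let $J$ be score-based, let $\xi>0$, and let $w'$ be any unit vector at angle $\arcsin(10c\sqrt\alpha)$ from $v^*$. Then there are a law $P_{\rm fake}$ and a scale $s>0$ such that*
$$J(sw';P)\ \le\ \xi+\inf\{J(v;P):\varphi(v)\le c\sqrt\alpha\}.$$
*One can take $\xi=0$ if $\Psi$ is lower semicontinuous (with weak convergence of laws) and $\|v\|$ is restricted to a compact subset of $(0,\infty)$.*

The proof is in Appendix B.1. The attacker names a wrong direction and makes it as good as every accurate embedding. The fake users have norms $\sqrt d+O(1)$ in probability, as genuine users do.

Since $\Psi$ has no structure, the proof cannot compare loss values. It constructs a family of attacks with a closure property: what an accurate direction sees under one attack is *exactly* what $w'$ sees under another attack in the family. The attacker then plays the member of the family that $\Psi$ likes best at $w'$.

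The condition on $d$ is necessary up to the logarithms. The cosine loss is minimized in the direction of $\mathbb E[ru/\|u\|]$. Genuine users contribute a multiple of $v^*$ of order $d^{-1/2}$ to this vector, and fake users contribute at most $\alpha$. The error is $O(\alpha\sqrt d)$, which is below $c\sqrt\alpha$ when $d\ll1/\alpha$.

### 3.2 Why Does a Shared Perturbation Help?

Let $\ell:\mathbb R\to[0,1]$ be nonincreasing and nonconstant, such as the sigmoid loss or the 0–1 loss. For $0<\rho<1$, and with the sum over all $n+n'$ users, define
$$\mathcal L(v)=\frac1n\sum_i\ell\Big(\frac{r_i\langle u_i,v\rangle}{\|v\|}\Big),\qquad 
\mathcal L_{\rm ACF}(v)=\mathcal L(v)+\lambda\sup_{\|\Delta\|\le\rho\|v\|}\mathcal L(v+\Delta).$$
Put $\beta=\arcsin\rho$ and $\eta=\sqrt{(d+\log(1/\delta))/n}$. Let $h(\varphi)=\mathbb E\,\ell(\mu\cos\varphi+Z)$, where $Z$ is standard normal.

**Theorem 2.** *With probability at least $1-\delta$, the following holds for every attack and every $v$ with $\mathcal L_{\rm ACF}(v)\le\mathcal L_{\rm ACF}(v^*)$, in particular for every minimizer. Writing $\varphi=\varphi(v)$,*
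$$h(\varphi)-h(0)+\lambda\big[h(\min\{\varphi+\beta,\pi\})-h(\beta)\big]\le(1+\lambda)(\kappa+C_0\eta),\tag{2}$$
*where $C_0$ is absolute. Consequently, for a constant $C$ depending only on $\ell$ and $\mu$,*
$$\varphi\le C\,\frac{\kappa+\eta}{\rho}\quad\text{if }\lambda\ge1,\qquad\qquad \varphi\le C\sqrt{\kappa+\eta}\quad\text{if }\lambda=0.$$

The proof is in Appendix B.2. Fake users can alter either objective by order $\kappa$. The standard loss grows quadratically away from $v^*$, so its minimizer can move by $\sqrt\kappa$. A shared adversary adds its perturbation to the learner's own error, which makes the objective grow *linearly*. The case $\lambda=0$ shows that the exponent in Theorem 1 is sharp.

**Optimality.** The term $\sqrt{d/n}$ is the usual minimax rate on clean data. For the poisoning term, take the 0–1 loss and $\kappa<\Phi(\mu)-\frac12$. As $\eta\to0$, $\lambda\to\infty$ and $\rho\to1$, inequality (2) becomes
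$$\Phi(\mu\sin\varphi)\le\tfrac12+\kappa.$$
By Huber's two-point argument [6], recalled in Appendix B.2, no method can guarantee an angle below the solution of $\Phi(\mu\sin\varphi)=\frac12+\frac\kappa2$. In this limit, ACF facing $n'$ fake users does as well as the best method facing $2n'$. It does not need to know $n'$.

**The magnitude.** The bound improves as the magnitude approaches $\|v\|$. Once the magnitude exceeds $\|v\|$, the adversary reaches every direction, its term no longer depends on $v$, and the benefit vanishes. This supports, by a different mechanism, the advice of [1] to use the largest magnitude that the embedding scale allows.

### 3.3 Can the Gain Be Obtained Efficiently?

The inner problem in Theorem 2 is nonconvex. We relax it by letting the adversary choose a *random* unit direction $w\perp v$, which corresponds to the boundary case $\rho\to1$. Let $x_i=r_iu_i$, $m=\mathbb Ew$ and $S=\mathbb Eww^\top$. The average squared loss of user $i$ is then $1-2\langle x_i,m\rangle+x_i^\top Sx_i$, and we cap it at a level $K$.

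**Algorithm 1.** Take any unit vector. Let $v_0$ be whichever of it and its negative has the smaller 0–1 training loss. For $t=0,1,\dots$:

1. Find a feasible point of the following semidefinite program whose value is within $\bar\kappa$ of optimal:
$$\max\ \frac1n\sum_i\min\{1-2\langle x_i,m\rangle+x_i^\top Sx_i,\ K\}\quad\text{subject to } S\succeq mm^\top,\ \operatorname{tr}S=1,\ Sv_t=0.$$
2. Let $v_{t+1}$ be the unit vector in the direction of $v_t-\frac{\sqrt3}4(0.92)^t\,m$.

**Theorem 3.** *There are $c,C>0$ depending only on $\mu$ such that the following holds. Suppose $\kappa+\eta\le\bar\kappa\le c$, and set $K=C\log(1/\bar\kappa)$. With probability at least $1-2\delta$, for every such attack and every $t$,*
$$\|v_t-v^*\|\le\sqrt3\,(0.92)^t+O_\mu\big(\bar\kappa\log(1/\bar\kappa)\big).$$

The proof is in Appendix B.3. It follows the scheme of [13, 14] from robust mean estimation, in which a semidefinite program supplies a descent direction. Only $O(\log(1/\bar\kappa))$ programs are needed.

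## 4 Methodology

We now carry the mechanism over to multi-item CF, with both embeddings learned and no Gaussian assumption.

There are $n$ genuine users and $m$ items. Let $\mathcal M_d$ be the set of score matrices $f_{ij}=\langle u_i,v_j\rangle$ of rank at most $d$ with entries in $[-1,1]$. The true preference matrix $f^*$ belongs to $\mathcal M_d$. We observe $N$ independent ratings $(i,j,y)$. The pair $(i,j)$ follows an arbitrary, unknown exposure law $\pi$, and $y\in[-1,1]$ has conditional mean $f^*_{ij}$.

The attacker then adds $\kappa N$ arbitrary ratings in $[-1,1]$, under existing or new accounts. New accounts add rows to the model, and we extend $f^*$ to them by zero. As before, $\alpha=\kappa/(1+\kappa)$.

An attack typically promotes or demotes a set of items for some audience. We therefore measure the *promotion error*
$$\operatorname{Prom}(f)=\max_{A\subseteq[n],\,B\subseteq[m]}\Big|\sum_{i\in A,\,j\in B}\pi_{ij}(f_{ij}-f^*_{ij})\Big|.$$

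In Section 3, symmetry made all perturbation directions equally costly at the truth. To recover this property, we append to each embedding one spare coordinate, which the learner keeps at zero. The adversary may set it to $a_i$ for user $i$ and to $b_j$ for item $j$, with a separate cap for each embedding. With $\mathcal L(f)=\frac1N\sum(y-f_{ij})^2$, summed over all ratings, objective (1) becomes
$$\mathcal L_{\rm ACF}(f)=\mathcal L(f)+\lambda\max_{|a_i|,|b_j|\le\epsilon}\mathcal L(f+ab^\top).\tag{3}$$

**Theorem 4.** *Let $\lambda\ge1$ and $0<\epsilon\le1/2$. With probability at least $1-\delta$, for every attack, every $f\in\mathcal M_d$ with $\mathcal L_{\rm ACF}(f)\le\mathcal L_{\rm ACF}(f^*)$ satisfies*
$$\operatorname{Prom}(f)\le C\sqrt{\frac{n+m+\log(1/\delta)}N}+\frac C{\epsilon^2}\Big(\kappa+\frac{d(n+m)\log(5dN)+\log(1/\delta)}N\Big),$$
*where $C$ is absolute.*

Neither the poisoning term nor the $N^{-1/2}$ term depends on $d$.

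No change of proper loss gives standard training this guarantee. Consider binary ratings and a loss $\ell:\{\pm1\}\times[-1,1]\to[0,\infty]$ that is finite for predictions in $(-1,1)$. It is *strictly proper* if, whenever $\mathbb Ey=q$, the risk $\mathbb E\,\ell(y,p)$ is uniquely minimized at $p=q$. The squared and logarithmic losses are examples.

**Theorem 5.** *For each $d\ge2$ there is $c_d>0$ with the following property. For every strictly proper loss and every $0<\alpha\le1/2$, there are instances with $n$ and $m$ arbitrarily large, uniform exposure and $\operatorname{rank}f^*\le2$, and an attack using only new accounts, such that every minimizer over $\mathcal M_d$ of the poisoned population risk has*
$$\operatorname{Prom}(f)\ge c_d\sqrt\alpha.$$
*If the loss is Lipschitz in the prediction, the same holds for empirical minimizers with probability at least $1-e^{-(n+m)}$ once $N\ge C(\ell,d,\alpha)(n+m)$.*

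Both proofs are in Appendix B.4. In the attack, fake users with strong opinions occupy the latent dimensions and displace a weak genuine taste. Losing that taste costs little in the standard loss. Under (3), the adversary can express it in the spare coordinate and charge for it at first order.

## 5 Conclusion

In the high-dimensional Gaussian model, a shared worst-case perturbation gives optimal poisoning robustness, and no objective based on the model's own scores and norms can match it. Moving the maximization inside the sum over interactions forfeits this advantage. The same gap between $\alpha$ and $\sqrt\alpha$ separates a form of ACF from standard training in multi-item factorization of fixed dimension.

**Limitations.** Theorems 1–3 assume isotropic Gaussian users with given embeddings. Theorem 1 concerns objectives with unlimited data, so it does not conflict with the one-epoch comparisons of [1]. A shared perturbation computed by a single gradient step is covered by neither our lower bound nor our upper bounds. We give no efficient algorithm for minimizing (3), and $c_d$ decays polynomially in $d$. We report no experiments.

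**Broader Impacts.** Our attacks require knowledge of the true model and serve as lower bounds. For defenders, the results give a reason to compute perturbations jointly across users.

## Appendix A Related Work

### A.1 Adversarial Training and Robust Recommendation

ACF was introduced in [3]. Its objective is closely related to sharpness-aware minimization [4, 5]. Baek et al. [15] explain the effect of per-example perturbations under random label noise through the early training trajectory. Our results concern the optimum under adversarial poisoning. Wang and Xu [21] bound the effect of manipulators on standard matrix factorization.

### A.2 Bias under Contamination

The closest predecessors of Theorem 1 are [7, 8]. They determine the minimax bias of regression estimates based on monotone criteria of the residuals, which has order $\sqrt\alpha$ in the Gaussian model. Those arguments use monotonicity and points of high leverage, which an objective that sees norms can discard. Theorem 1 allows arbitrary criteria and lets them see the norms. Dimension-dependent barriers are known for locally linear estimators [9] and for classes of regularized multi-task estimators [16].

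Bias linear in $\alpha$ is attained by projection estimates [10], which also come within a factor of two of the optimum. It is attained as well by depth [11] and by adversarially trained discriminators [12]. The proof of Theorem 4 is a minimum-distance argument in the tradition of [17], applied to the cut norm [18]. The proof of Theorem 1 borrows drift and minorization conditions from Markov chain theory [19].

## Appendix B Proofs

### B.1 Proofs for Section 3.1

Put $x=ru$. For genuine users, $x\sim G:=\mathcal N(\mu v^*,I)$ independently of $r$. Our fake users will also have $r$ uniform and independent of $x$, so we identify a data law with the law of $x$.

For a unit vector $w$, define the *latitude*
$$y_w(x)=\sqrt d\,\arcsin\big(\langle w,x\rangle/\|x\|\big)\in[-\pi\sqrt d/2,\ \pi\sqrt d/2].$$
For a measure $P$, let $P_w$ be its image under $x\mapsto(\|x\|,y_w(x))$. A score-based objective can then be written as $J(sw;P)=\widetilde\Psi(s,P_w)$.

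Half of the fake users form a fixed background that controls the tails.

**Lemma 1.** *Let $d\ge\max\{4,64\mu^2\}$. There are a constant $C_1\ge1$, depending only on $\mu$, and a law $W$ on $\mathbb R^d$, whose norm has law $\nu$, with the following property. Put*
$$H=(1-\alpha)G+\tfrac\alpha2W,\qquad T=2\log(1/\alpha)+C_1.$$
*If $\varphi(w)\le\varphi(w')=\gamma\le\pi/3$, then $H_w-H_{w'}=\nu(dR)\,D(R,y)\,dy$, where*
$$\int D(R,y)\,dy=0,\qquad |D(R,y)|\le C_1\sin^2\!\gamma\ e^{-3|y|},\qquad D(R,y)\ge0\ \text{ for }|y|>T.$$

*Proof.* Constants $C$ in this proof depend only on $\mu$. A uniform unit vector has latitude density
$$U(y)=\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\cos^{d-2}(y/\sqrt d)\le e^{-y^2/4}.$$
Let $V_k$ be the law on the unit sphere with density $e^{k\sqrt d\langle v^*,\cdot\rangle}/N_k$ relative to the uniform law. The normalizer satisfies $1\le N_k\le e^{k^2/2}$. Given $\|x\|=R$, a genuine direction has law $V_k$ with $k=\mu R/\sqrt d$.

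Write $\tau=\sqrt d\sin(y/\sqrt d)$, so that $|y|/2\le|\tau|\le|y|$. Write $t=\langle w,v^*\rangle\in[1/2,1]$. Under $V_k$, the latitude $y_w$ has density $UF_k$, where
$$F_k(t,y)=\frac{e^{k\tau t}}{N_k}\,\Lambda\Big(k\sqrt{(d-\tau^2)(1-t^2)}\Big).$$
Here $\Lambda(z)=\mathbb Ee^{z\zeta}$, and $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

The function $\Lambda$ is even. Comparing power series, using $\mathbb E\zeta^{2j+2}=\frac{2j+1}{d-1+2j}\mathbb E\zeta^{2j}$, gives $0\le\Lambda'(z)\le z\Lambda(z)/(d-1)$ for $z\ge0$. Hence the factor $\Lambda$ in $F_k$ lies in $[1,e^{k^2}]$, and
$$\partial_tF_k=(k\tau-\theta k^2)F_k\ \text{ for some }\theta\in[0,2],\qquad|\partial_tF_k|\le2e^{2|k\tau|+2k^2}.\tag{4}$$
The value of $\theta$ is the same for $k$ and $-k$.

*Genuine users.* Let $q=|R-\sqrt d|$ and $k=\mu R/\sqrt d$. Then $|k\tau|\le\mu|\tau|+\mu q$ and $2k^2\le4\mu^2+q^2/16$. So (4) gives
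$$|\partial_tF_k|\le Ce^{2\mu|\tau|}e^{q^2/8}.$$
Gaussian concentration of the norm gives $A:=\mathbb E_Ge^{q^2/8}\le C$. Let $\nu$ be the law of $R$ under $G$, reweighted by $e^{q^2/8}/A$.

*Background users.* Put $M=4\mu+2$. Let $W$ have norm law $\nu$ and an independent direction with law $(V_M+V_{-M})/2$. Write $\bar F=(F_M+F_{-M})/2$. By (4),
$$\partial_t\bar F=\frac{\Lambda}{N_M}\cosh(M\tau t)\big[M\tau\tanh(M\tau t)-\theta M^2\big].$$
For $|\tau|\ge5M$ the bracket is at least $2$, and therefore $\partial_t\bar F\ge e^{-M^2/2}e^{(2\mu+1)|\tau|}$.

*The sum.* The density of $H_w$ relative to $\nu(dR)U(y)dy$ is
$$E=(1-\alpha)Ae^{-q^2/8}F_{\mu R/\sqrt d}+\tfrac\alpha2\bar F.$$
The bounds above give $|\partial_tE|\le Ce^{2M|y|}$ everywhere. For $|\tau|\ge5M$ they also give
$$\partial_tE\ge e^{2\mu|\tau|}\big(\tfrac\alpha2e^{-M^2/2}e^{|\tau|}-C\big).$$
Thus $\partial_tE\ge0$ for $|y|>T$, if $C_1$ is large enough.

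Now $D=U\int_{\cos\gamma}^{\cos\varphi(w)}\partial_tE\,dt$, and the interval has length at most $1-\cos\gamma\le\sin^2\gamma$. Together with $U\le e^{-y^2/4}$, this proves both inequalities. The integral of $D$ vanishes because the conditional mass at each $R$ does not depend on $w$. ∎

The other half of the fake users can have any prescribed latitude at $w'$, while their latitudes at all accurate directions are recentered and spread out.

**Lemma 2.** *Let $w'$ be a unit vector with $\varphi(w')=\arcsin g$, where $g\le1/100$ and $g\sqrt d\ge4T+32$. Put $c_0=e^{-23}/8$. For each latitude $y$ there is a random unit vector $\Xi(y)$ with $y_{w'}(\Xi(y))=y$ and the following property. For every unit $w$ with $\varphi(w)\le g/10$, the latitude $Y=y_w(\Xi(y))$ satisfies:*

*(a) $\mathbb Ee^{|Y|}\le\frac12e^{|y|}+9$.*

*(b) If $|y|\le4$, the law of $Y$ dominates the measure $2c_0e^{-3|y'|}dy'$ on $[-T,T]$.*

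*Proof.* Write $v^*=\sqrt{1-g^2}\,w'+g\,\mathbf e$ with a unit vector $\mathbf e\perp w'$. Let $\omega$ be a uniform unit vector orthogonal to $w'$ and $\mathbf e$. Independently, let $Z$ have density proportional to $e^{-2|z|}$ on $|z|\le2T+12$. On that interval its density is at least $e^{-2|z|}$.

Let $\bar y$ be $y$ clipped to $[-4,4]$. Put $\psi=y/\sqrt d$ and $k=(Z-\bar y)/(g\sqrt d)$, so that $|k|\le1/2$. Define
$$\Xi(y)=\sin\psi\ w'+\cos\psi\,\big(k\,\mathbf e+\sqrt{1-k^2}\,\omega\big).$$
This vector has latitude $y$ at $w'$, and its construction does not involve $w$.

Decompose $w=aw'+b\,\mathbf e+w_\perp$. Since $\|w-v^*\|\le g/10$, we have $a\ge0.998$, $b/g\in[0.9,1.1]$ and $\|w_\perp\|\le g/10$. Put $X=\sqrt d\langle w_\perp,\omega\rangle$. It is sub-Gaussian with variance proxy $d\|w_\perp\|^2/(d-2)\le10^{-5}$. Hence $\mathbb Ee^{1.01|X|}\le2.01$ and $\mathbb P(|X|\le1)\ge1/2$. We have
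$$\langle w,\Xi\rangle=a\sin\psi+p\cos\psi,\qquad\text{where }\sqrt d\,p=\frac bg(Z-\bar y)+\sqrt{1-k^2}\,X.\tag{5}$$
By Cauchy–Schwarz, $a^2+p^2\le1$ and $|p|\le1.2g$.

(a) Let $\chi=\arctan(p/a)$, which lies between $0.99p$ and $1.01p$. Then $\langle w,\Xi\rangle=\sqrt{a^2+p^2}\,\sin(\psi+\chi)$, so
$$|Y|\le|y+\sqrt d\,\chi|\le|y-\bar y|+0.12|\bar y|+1.12|Z|+1.01|X|.$$
Since $\mathbb Ee^{1.12|Z|}\le2/0.88$, we get $\mathbb Ee^{|Y|}\le5e^{|y|-0.88|\bar y|}$. This is at most $9$ when $|y|\le4$, and at most $e^{|y|}/2$ otherwise.

(b) Fix $|y|\le4$ and any $\omega$ with $|X|\le1$. View $Y$ as a smooth function of the value $z$ of $Z$. By (5), $|\partial_z(\sqrt d\,p)|\le1.2$ and $|\langle w,\Xi\rangle|\le1/2$. Therefore $|Y'(z)|\le2$.

For $|z|\ge4$, equation (5) and $\cos\psi\ge0.9$ give
$$\operatorname{sgn}(z)\sqrt d\,\langle w,\Xi\rangle\ge0.81(|z|-4)-5\ge0.8|z|-9.$$
The latitude $Y$ has the sign of $\sqrt d\langle w,\Xi\rangle$ and at least its absolute value. So the range of $Y$ covers $[-T,T]$, and $|z|\le1.25|Y(z)|+11.25$ for every $z$. For a Borel set $B\subseteq[-T,T]$, a change of variables now gives
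$$\mathbb P(Y\in B\mid\omega)\ge e^{-23}\int 1_B(Y(z))\,e^{-3|Y(z)|}\frac{|Y'(z)|}2\,dz\ge\frac{e^{-23}}2\int_Be^{-3|y'|}dy'.$$
Multiplying by $\mathbb P(|X|\le1)\ge1/2$ proves (b). ∎

**Proof of Theorem 1.** Define $c$ by $(10c)^2=c_0/(2C_1)$, and put $g=10c\sqrt\alpha$. Both lemmas apply when the constant $C$ in the theorem is large enough.

*The family of attacks.* Let $\mathcal Q$ be the set of probability kernels $Q=(Q_R)_{R>0}$ on latitudes such that $\int e^{|y|}Q_R(dy)\le20$ for all $R$. It is nonempty, since it contains the point mass at zero. For $Q\in\mathcal Q$, let $\widehat Q$ be the law of $R\,\Xi(y)$, where $R\sim\nu$ and $y\sim Q_R$.

Taking $P_{\rm fake}=(W+\widehat Q)/2$ gives the poisoned law $P^Q=H+\frac\alpha2\widehat Q$. At $w'$ it satisfies
$$P^Q_{w'}=H_{w'}+\tfrac\alpha2\,\nu(dR)\,Q_R(dy).$$

*Closure.* Fix $Q\in\mathcal Q$ and a unit $w$ with $\varphi(w)\le c\sqrt\alpha=g/10$. Let $Q^w_R$ be the law of $y_w(\Xi(y))$ when $y\sim Q_R$. With $D$ from Lemma 1, define the signed kernel
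$$Q'_R(dy)=Q^w_R(dy)+\tfrac2\alpha D(R,y)\,dy.$$
We claim that $Q'\in\mathcal Q$. By the choice of $c$, we have $\frac2\alpha|D|\le c_0e^{-3|y|}$. There are three conditions to check.

- Each $Q'_R$ has total mass one, because $D$ integrates to zero.
- Markov's inequality gives $Q_R([-4,4])\ge1-20e^{-4}\ge1/2$. By Lemma 2(b), $Q^w_R$ dominates $c_0e^{-3|y|}dy$ on $[-T,T]$, so $Q'_R\ge0$ there. Outside this interval $D\ge0$.
- By Lemma 2(a), $\int e^{|y|}dQ'_R\le10+9+c_0\int e^{-2|y|}dy\le20$.

The claim follows, and we obtain the exact identity
$$P^Q_w=H_w+\tfrac\alpha2\,\nu(dR)\,Q^w_R(dy)=H_{w'}+\tfrac\alpha2\,\nu(dR)\,Q'_R(dy)=P^{Q'}_{w'}.\tag{6}$$

*Choice of attack.* Let $J_*$ be the infimum of $\widetilde\Psi(s,P^Q_{w'})$ over $s>0$ and $Q\in\mathcal Q$. Choose $(s,Q)$ with value at most $J_*+\xi$. For any $v=\tilde sw$ with $\varphi(v)\le c\sqrt\alpha$, identity (6) gives
$$J(v;P^Q)=\widetilde\Psi(\tilde s,P^{Q'}_{w'})\ge J_*.$$
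This proves the main assertion.

For the last assertion, note that the laws $\nu(dR)Q_R(dy)$ form a weakly compact set. They are tight, and the moment constraint is closed: it says that $\int f(R)(e^{|y|}-20)\le0$ for all bounded continuous $f\ge0$. The argument of $\Psi$ depends continuously on this law and on $s$. Under the additional hypotheses, $J_*$ is therefore attained. ∎

### B.2 Proofs for Section 3.2

We use the Vapnik–Chervonenkis inequality [20] in the following form. With probability at least $1-\delta$, the empirical law of the genuine $x_i$ differs from $G$ by at most $C_0\eta/2$ on every open or closed halfspace.

**Proof of Theorem 2.** We have $\ell(s)=\int_0^11\{\ell(s)>t\}\,dt$, and each of these level sets is a half-line, empty, or all of $\mathbb R$. Fake users contribute between $0$ and $\kappa$ to $\mathcal L$. So for all $w\neq0$,
$$h(\varphi(w))-C_0\eta/2\le\mathcal L(w)\le h(\varphi(w))+\kappa+C_0\eta/2.\tag{7}$$

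The directions of $v+\Delta$ are exactly those within angle $\beta$ of $v$. Their largest angle to $v^*$ is $\min\{\varphi+\beta,\pi\}$, and $h$ is increasing. Applying the lower bound in (7) to $\mathcal L_{\rm ACF}(v)$ and the upper bound to $\mathcal L_{\rm ACF}(v^*)$ gives (2).

The derivative of $t\mapsto\mathbb E\,\ell(t+Z)$ is $\mathbb E[Z\ell(t+Z)]$, which is continuous and strictly negative. Hence there is $c=c(\ell,\mu)>0$ with
$$h(\varphi_2)-h(\varphi_1)\ge c(\cos\varphi_1-\cos\varphi_2)\qquad\text{for }\varphi_1\le\varphi_2.$$
For $\lambda=0$, combine this with $1-\cos\varphi\ge2\varphi^2/\pi^2$. For $\lambda\ge1$, put $\varphi_0=\min\{\varphi,\pi/2\}$ and combine it with
$$\cos\beta-\cos(\beta+\varphi_0)\ge\sin\beta\sin\varphi_0\ge\rho\varphi/\pi.\qquad∎$$

**The two-point bound.** Take two unit vectors at angle $2\varphi$, where $2\Phi(\mu\sin\varphi)-1=\kappa$. Their genuine laws $G_1,G_2$ are at total variation distance $\kappa$. The fake laws $(G_2-G_1)_+/\kappa$ and $(G_1-G_2)_+/\kappa$ then produce the same poisoned law. Any output is at angle at least $\varphi$ from one of the two vectors.

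### B.3 Proofs for Section 3.3

**Proof of Theorem 3.** Constants depend only on $\mu$. Put
$$z=(1,-x),\qquad Y=\begin{pmatrix}1&m^\top\\m&S\end{pmatrix}.$$
A feasible $Y$ is positive semidefinite with trace $2$, and its objective value is $\frac1n\sum_i\min\{z_i^\top Yz_i,K\}$.

We work on the halfspace event of Appendix B.2. We also require that the empirical second-moment matrix of the genuine $z_i$ is within $O(\eta)$ of its mean in operator norm. This second event also has probability at least $1-\delta$ [20].

*The objective is close to its uncapped mean.* Dropping the cap for genuine users bounds the objective above by $\mathbb E_Gz^\top Yz+O(\eta)+K\kappa$.

For a lower bound, drop the fake users and write $Y$ as a convex combination of matrices $yy^\top$ with $\|y\|^2=2$. By concavity it suffices to treat one such $y$. Each set $\{\langle y,z\rangle^2>t\}$ is a disjoint union of two halfspaces, and $\langle y,z\rangle$ is Gaussian with bounded mean and variance. Therefore
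$$\frac1n\sum_{\rm genuine}\min\{\langle y,z_i\rangle^2,K\}\ge\mathbb E_G\langle y,z\rangle^2-O(e^{-c'K})-C_0K\eta$$
for some $c'>0$. With the stated $K$, the objective is uniformly within $O(\bar\kappa\log(1/\bar\kappa))$ of $\mathbb E_Gz^\top Yz$.

*The adversary points away from $v^*$.* Feasibility implies $m\perp v_t$ and $\|m\|\le1$. Let $p$ be the projection of $v^*$ onto $v_t^\perp$. Then
$$\mathbb E_Gz^\top Yz=2-2\mu\langle m,p\rangle+\mu^2p^\top Sp.$$
Its maximum over the feasible set is $2+2\mu\|p\|+\mu^2\|p\|^2$, and $p^\top Sp\le\|p\|^2$ always holds. So the computed $m$ satisfies
$$\langle m,v^*\rangle\le-\|p\|+E,\qquad\text{with }E=O(\bar\kappa\log(1/\bar\kappa)).$$

*Convergence.* Let $D_t=\|v_t-v^*\|$ and $R_t=\sqrt3(0.92)^t$. By (7) for the 0–1 loss, the choice of sign gives $\langle v_0,v^*\rangle\ge-1/2$ when $\bar\kappa$ is small enough. Thus $D_0\le R_0$.

Suppose $D_t\le R_t$ and $R_t\ge16E$. Then $\|p\|=D_t\sqrt{1-D_t^2/4}\ge D_t/2$. The normalization in step 2 is the projection onto the unit ball, which is 1-Lipschitz. Hence
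$$D_{t+1}^2\le D_t^2-\frac{R_tD_t}4+\frac{R_tE}2+\frac{R_t^2}{16}\le\frac{27}{32}R_t^2\le R_{t+1}^2.$$
So $D_t\le R_t$ up to and including the first time $t_0$ with $R_{t_0}<16E$. All later steps together move the iterate by at most $\sum_{t\ge t_0}R_t/4\le50E$. Therefore $D_t\le R_t+66E$ for all $t$. ∎

### B.4 Proofs for Section 4

We first record a covering bound. Every $f\in\mathcal M_d$ equals $UV^\top$ with all entries of $U$ and $V$ in $[-1,1]$. To see this, choose a basis of maximal volume among the rows of $f$ and apply Cramer's rule. Rounding the factors shows that, on the genuine rows, $\mathcal M_d$ has an entrywise $t$-net of size at most $(5d/t)^{d(n+m)}$ for $0<t\le1$.

**Proof of Theorem 4.** Define
$$\mathcal S(f)=\max_{a_i,b_j\in\{\pm1\}}\frac1N\sum a_ib_j(f_{ij}-y),$$
where the sum is over all ratings. Expand the square in (3). The bilinear term is maximized at a point with all $|a_i|=|b_j|=\epsilon$, and every such point maximizes the quadratic term. Thus
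$$\mathcal L_{\rm ACF}(f)=(1+\lambda)\mathcal L(f)+2\lambda\epsilon^2\mathcal S(f)+\lambda\epsilon^4(1+\kappa).\tag{8}$$

Write $e=f-f^*$ and $\|e\|_\pi^2=\sum\pi_{ij}e_{ij}^2$. Put
$$\eta_1=\sqrt{\frac{n+m+\log(1/\delta)}N},\qquad\eta_2=\frac{d(n+m)\log(5dN)+\log(1/\delta)}N.$$
For a genuine rating, consider the variables $(y-f_{ij})^2-(y-f^*_{ij})^2$ and $a_ib_je_{ij}$. They are bounded, and their second moments are $O(\|e\|_\pi^2)$. Their means are $\|e\|^2_\pi$ and $\sum\pi_{ij}a_ib_je_{ij}$.

Apply Bernstein's inequality with a union bound over a $1/N$-net and over the $2^{n+m}$ sign patterns. With probability at least $1-\delta/2$, both empirical means are within $\frac12\|e\|_\pi^2+C\eta_2$ of their expectations, for all $f,a,b$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the genuine average of $a_ib_j(f^*_{ij}-y)$ is at most $C\eta_1$ in absolute value for all signs.

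The maximum of $\sum\pi_{ij}a_ib_je_{ij}$ over signs is at least $\operatorname{Prom}(f)$. Adding the bounded contribution of the fake ratings gives
$$\begin{aligned}
\mathcal L(f)-\mathcal L(f^*)&\ge\tfrac12\|e\|_\pi^2-C\eta_2-4\kappa,\\
\mathcal S(f)-\mathcal S(f^*)&\ge\operatorname{Prom}(f)-\tfrac12\|e\|_\pi^2-C\eta_2-2C\eta_1-4\kappa.
\end{aligned}$$
Insert these bounds into (8) and use $\mathcal L_{\rm ACF}(f)\le\mathcal L_{\rm ACF}(f^*)$. Since $2\lambda\epsilon^2\le1+\lambda$, the total coefficient of $\|e\|_\pi^2$ is nonnegative, and that term can be dropped. Dividing by $2\lambda\epsilon^2$ and using $\lambda\ge1$ completes the proof. ∎

**Proof of Theorem 5.**

*Proper losses.* Let $B(q,p)\ge0$ be the excess risk of predicting $p$ when $\mathbb Ey=q$. Put $s(p)=\frac12(\ell(-1,p)-\ell(1,p))$. Wherever the losses are finite, direct expansion gives
$$B(q,p)=B(q,p')+B(p',p)+(p'-q)\big(s(p)-s(p')\big).\tag{9}$$
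Taking $p=q$ shows that $s$ is strictly increasing and that $B(q,p')\le(p'-q)(s(p')-s(q))$.

Let $h=1/(24d)$. Consider the four intervals $[q+h,q+2h]$ and $[q-2h,q-h]$ with $q\in\{0,\frac12\}$. Let $M>0$ be the smallest increment of $s$ over one of them. By (9) with $p'=q\pm h$,
$$B(q,p)\ge hM\qquad\text{if }q\in\{0,\tfrac12\}\text{ and }|p-q|\ge2h.\tag{10}$$
This also holds when a loss at $p$ is infinite.

Put $\theta=\sqrt{\alpha h^3/(8d(d+1))}$. The interval attaining $M$ contains at least $h/(4\theta)$ non-overlapping subintervals of length $2\theta$. On one of them, with center $q_0$, the increment of $s$ is at most $4\theta M/h$. Hence
$$B(q_0\pm\theta,q_0)\le4\theta^2M/h.\tag{11}$$

*The instance.* Split the items into $d+1$ equal groups. We describe rows by vectors in $\mathbb R^{d+1}$, with standard basis $e_0,\dots,e_d$ and all-ones vector $\mathbf 1$. Genuine users form two equal groups with rows $q_0\mathbf 1\pm\theta e_0$, and exposure is uniform. Fake users form $d$ equal groups. Their ratings are placed uniformly and have mean rows
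$$\tfrac12\mathbf 1,\ \tfrac12e_2,\ \dots,\ \tfrac12e_d.$$
We measure the poisoned risk by its excess over predicting every mean exactly. Put $\Gamma=\alpha h^2M/(d(d+1))$.

*A model with small risk.* Predict $q_0\mathbf 1$ for all genuine users and the exact means for fake users. This matrix belongs to $\mathcal M_d$. By (11), its excess risk is at most $\Gamma/2$.

*Accurate models have larger risk.* Suppose $f\in\mathcal M_d$ has $\operatorname{Prom}(f)\le4h\theta/(d+1)$. Average $f$ over each user group and item group, which keeps the rank at most $d$. Each genuine block has exposure $1/(2(d+1))$, so its average is within $8h\theta$ of the truth. The difference of the two genuine rows, divided by $2\theta$, is therefore within $8h$ of $e_0$ in every entry.

Assume that every fake block average is within $4h$ of its mean. Then the row space contains vectors within $8h$, entrywise, of each of $e_0,\mathbf 1,e_2,\dots,e_d$. Take $z$ orthogonal to the row space with $\|z\|_1=1$. We get $|z_j|\le8h$ for $j\ne1$, and $|z_1|\le8h(d+1)$. So $1\le8h(2d+1)=(2d+1)/(3d)$, which is false for $d\ge2$.

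Some fake block average is thus wrong by more than $4h$. Entry errors are at most $2$, so at least a fraction $h$ of the entries in that block are wrong by more than $2h$. The block has probability $\alpha/(d(d+1))$. By (10), the excess risk of $f$ is at least $\Gamma$.

Such an $f$ is not a minimizer. Every minimizer therefore has
$$\operatorname{Prom}(f)>\frac{4h\theta}{d+1}=:c_d\sqrt\alpha.$$

*Finite samples.* Let the attacker draw its ratings independently from the fake law. The risk gap $\Gamma/2$ does not depend on the group sizes, and we may use at most $n$ fake accounts. A Lipschitz loss is bounded. Apply Hoeffding's inequality on a net of sufficiently small constant mesh, now including the fake rows. Once $N\ge C(\ell,d,\alpha)(n+m)$, with probability at least $1-e^{-(n+m)}$, the empirical risk is uniformly within $\Gamma/5$ of the population risk. The gap then persists for the empirical risk. ∎
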